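# The IOC algorithm: Optimal Neighborhood Sizes for Many-Class Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper concerns the number $k$ of neighbors needed by IOC, the elimination variant of $k$ nearest neighbor classification due to Liu, Yang and Moore (2004).

Suppose there are $m$ classes and the two most probable ones differ in probability by $\delta$ at the query. The main theorem of Liu, Yang and Moore says that, for large training sets, IOC agrees with $k$-NN with probability $1-\epsilon$ once $k\ge 12\delta^{-2}\log(2m/\epsilon)$. We reduce this to $k\ge 2\delta^{-2}\log(4/\epsilon)$, for any number of classes and any order of elimination. The factor 2 is optimal.

We then show that agreement with $k$-NN understates the accuracy of IOC. For each vector of class probabilities, we determine up to absolute constants the $k$ at which IOC finds the Bayes class. It can be $\Theta(m\log\log m)$ where $k$-NN needs $\Omega(m^2)$. We also find the exact error exponent of IOC under the worst elimination order. With three or more classes present, it is strictly better than that of $k$-NN.

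**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Algorithms, Theory

**Keywords:** k nearest neighbor, classification, elimination, error exponent

## 1. INTRODUCTION

This paper asks how many neighbors an elimination tournament needs in order to classify correctly. The IOC algorithm [14] lets the $k$ nearest neighbors of a query vote, deletes classes that receive at most the average number of votes, and votes again with the $k$ nearest points of the remaining classes. It was designed for speed, since metric trees can answer the counting questions it asks without finding the neighbors. Its statistical justification is Theorem 3 of [14], which says that for large $k$ it usually gives the same answer as $k$-NN. We know of no later improvement of that theorem.

We first give the theorem its optimal constant and remove its dependence on the number of classes. We then study the error of IOC directly. To defeat the Bayes class under $k$-NN, one lucky rival is enough. Under IOC, the surviving rivals must match it *on average*. Weighting each rival by its share of the votes turns this observation into bounds that are false for $k$-NN. Applying it separately at each distance from the query gives a bound that we match from below, distribution by distribution.

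## 2. NEIGHBOR LABELS

We begin with the model. The training set consists of $n$ independent copies of a pair $(X,Y)$ in $\mathbb R^d\times[m]$, where $[m]=\{1,\dots,m\}$ and $m\ge2$. Let $\mu$ be the law of $X$, and let $\eta_j(x)=\Pr(Y=j\mid X=x)$. For a query $q$, put $p_j=\eta_j(q)$ and number the classes so that $p_1\ge\dots\ge p_m$. Write
$$\delta=p_1-p_2,\qquad \Delta_j=p_1-p_j,\qquad P_j=p_1+\dots+p_j .$$
We assume $\delta>0$ except in Theorem 5. Class 1 is the *Bayes class* and the others are its *rivals*. Logarithms are natural.

Sort the training points by distance from $q$, breaking ties with independent uniform random numbers. Let $Y_1,Y_2,\dots$ be their labels in this order, and let $N_j(t)$ count the occurrences of $j$ among the first $t$. The $k$-NN rule returns a maximizer of $N_j(k)$.

Let $f(x)=\sum_j|\eta_j(x)-p_j|$. Call $q$ *regular* if it lies in the support of $\mu$ and the $\mu$-average of $f$ over the closed ball $\mathbb B(q,r)$ tends to 0 with $r$. Continuity points of $\eta$ in the support are regular. So is $\mu$-almost every point, by the Lebesgue–Besicovitch theorem. The following reduction is standard [7, 8].

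**Lemma 1** If $q$ is regular and $T$ is fixed, then as $n\to\infty$ the law of $(Y_1,\dots,Y_T)$ tends to that of $T$ independent draws from $p$.

*Proof.* Fix $L$, and consider the initial segment of probability $L/n$ in the order on pairs (position, tie-breaker). The average of $f$ over this segment is a convex combination of its averages over an open and a closed ball whose radius tends to 0. It therefore tends to 0. Couple each label with an independent draw from $p$, with mismatch probability at most $f$ at its position. The expected number of mismatches in the segment is $L\cdot o(1)$. The segment contains fewer than $T$ training points with probability $\Pr(\mathrm{Bin}(n,L/n)<T)$. Let $n\to\infty$ and then $L\to\infty$. ∎

We use two maximal inequalities. A nonnegative supermartingale satisfies $\Pr(\sup_{t\ge k}W_t\ge x)\le \mathbb EW_k/x$ (Ville). A nonnegative submartingale satisfies $\Pr(\max_{t\le T}Z_t\ge x)\le \mathbb EZ_T/x$ (Doob).

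## 3. GUARANTEES FOR THE IOC ALGORITHM

In this section we recall the known guarantee, describe the algorithm precisely, and state our results.

### 3.1 The previous guarantee and its problems

Theorem 3 of [14], whose proof is omitted there, states that as $n\to\infty$, IOC and $k$-NN agree with probability at least $1-\epsilon$ provided
$$k\ge\frac{12}{\delta^2}\log\frac{2m}{\epsilon}.\tag{1}$$
This bound grows with $m$, although IOC is meant for many classes. It ignores the probabilities of the individual rivals. Finally, a statement about agreement cannot show that IOC succeeds where $k$-NN fails.

### 3.2 IOC: runs and schedules

For $A\subseteq[m]$, let $\tau_A\ge k$ be the position of the $k$-th label that belongs to $A$. In the *ballot* of $A$, class $j\in A$ has $N_j(\tau_A)$ votes. It is a *loser* of $A$ if it has at most $k/|A|$ votes.

DEFINITION 1. *A* run *of IOC is a chain $[m]=A_1\supsetneq\dots\supsetneq A_R$ with $|A_R|=1$, in which every class of $A_r\setminus A_{r+1}$ is a loser of $A_r$. It returns the class in $A_R$. A* schedule *is any rule for choosing a run.*

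The algorithm of [14] also stops when a class has more than $k/2$ votes. This does not affect the output: the votes of a surviving class never decrease, so such a class never becomes a loser.

The metric tree implementation removes whichever losers it certifies first, so its schedule depends on the trees. Our error bounds hold for all runs simultaneously and therefore cover it.

Two of our statements need a restriction on the schedule. A schedule is *fair* if it draws $A_{r+1}$ from a distribution that depends only on $A_1,\dots,A_r$ and the labels up to position $\tau_{A_r}$, in a way that commutes with renaming the classes. It is *orderly* if it never removes a class while keeping one with fewer votes. The basic schedule of [14, Section 3.2] removes all losers. If it keeps a uniformly random class when all are losers, it is fair and orderly. So is the schedule that removes one class with the fewest votes, breaking ties uniformly.

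In every round of every run, some class with the most votes survives, because such a class is a loser only in a complete tie. Hence, for independent draws from $p$, all runs are determined once each class of positive probability has appeared $k$ times. This happens after finitely many labels almost surely. By Lemma 1, limits as $n\to\infty$ at a regular query can thus be computed with **independent labels of law $p$**. All probabilities below refer to this limit, except in Theorem 1(c).

### 3.3 The complexity function

When the surviving classes have total probability about $2^{-s}$, a ballot reaches about $2^sk$ neighbors. The next definition measures how hard it is to survive that stage.

DEFINITION 2. *For each integer $s\ge0$, called a* scale, *put*
$$j(s)=\min\{j\ge2:P_j\ge2^{-s}\},\qquad D_s=\Delta_{j(s)},\qquad H_s=\frac{2^{-s}p_1}{D_s^2}.$$
*The* complexity *$K(p,\epsilon)$ is the solution $K>0$ of*
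$$\sum_{s\ge0}e^{-K/H_s}=\epsilon .\tag{2}$$

Once $2^{-s}\le p_1$, we have $j(s)=2$, and $H_s$ halves at each step. So the solution exists and is unique. For $H=\max_sH_s$ and $\epsilon\le1/2$, the same observation gives
$$H\log\frac1\epsilon\le K(p,\epsilon)\le H\log\frac{\log_2(1/p_1)+3}{\epsilon}.$$

### 3.4 Theoretical analysis

**Theorem 1** Let $0<\epsilon<1$.

(a) With probability at least $1-\epsilon$, $k$-NN and all runs of IOC return class 1, provided
$$k\ge\frac{2}{\delta^2}\log\frac4\epsilon .$$

(b) For each $m\ge3$ the factor 2 cannot be reduced. This remains so if 4 is replaced by any function of $m$ and we ask only that IOC, under a schedule of our choice, agree with $k$-NN.

(c) Let $n$ be finite. Suppose that on a ball $\mathbb B(q,r)$ we have $\eta_1\ge\alpha>\beta\ge\eta_j$ for all $j\ge2$, and that $n\alpha\,\mu(\mathbb B(q,r))\ge4k$. Then $k$-NN and all runs return class 1 with probability at least $1-4e^{-k(\alpha-\beta)^2/2}-e^{-k}$.

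**Theorem 2** Let $0<\epsilon<1$. With probability at least $1-\epsilon$, all runs of IOC return class 1, provided
$$k\ge\frac{2(p_1+p_2)}{\delta^2}\log\frac8\epsilon .$$

**Theorem 3**

(a) If $\epsilon\le1/2$ and $k\ge7000\,K(p,\epsilon)$, then all runs return class 1 with probability at least $1-\epsilon$.

(b) Let $\epsilon\le1/100$ and $p_1\le0.9$. If a fair and orderly schedule returns class 1 with probability at least $1-\epsilon$, then $k\ge K(p,\epsilon)/1000$.

**Theorem 4** Fix $p$ with $p_m>0$ and let $k\to\infty$. Write $\mathrm{kl}(u,v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}$, and put
$$I=\min_{2\le a\le m}\mathrm{kl}\Big(\frac1a,\frac{p_1}{P_a}\Big),\qquad J=-\log\big(1-(\sqrt{p_1}-\sqrt{p_2})^2\big).$$
The probability that some run returns a rival is $e^{-kI+o(k)}$. If $m\ge3$, then $I>J$, and under every schedule IOC and $k$-NN disagree with probability $e^{-kJ+o(k)}$.

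**Theorem 5** Let IOC use a fair schedule, and let $k$-NN break ties uniformly. For all $k$, $p$ and $a$, IOC is at least as likely as $k$-NN to return a class in $[a]$. Hence, for every $k$ and every law of $(X,Y)$, its expected error rate as $n\to\infty$ is at most that of $k$-NN.

**Remarks** Theorem 1 is the direct replacement for (1). Theorem 2 has no analogue for $k$-NN, whatever the constants (Section 5).

Theorem 3 is our main result. It determines the required $k$ up to absolute constants, which we have not optimized. The case $p_1>0.9$ is simpler. There the error of an orderly schedule lies between $(1-p_1)^k$ (Section 4.5) and the Chernoff bound $(4p_1(1-p_1))^{k/2}$ on missing a first-round majority.

The number $J$ is the error exponent of $k$-NN [10]. Theorem 4 thus says that for $m\ge3$ and large $k$, almost every disagreement is an error of $k$-NN that IOC avoids. Theorem 5 complements this for small $k$.

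These comparisons are at equal $k$. Later ballots reach more distant points, so we do not claim that IOC needs a smaller training set or less time.

## 4. PROOFS

In this section we prove the theorems in order, except that Theorem 1(b) is deduced from Theorem 4.

### 4.1 Two bad events

Let $\mathcal L$ be the event that $N_j(t)\ge N_1(t)$ for some rival $j$ and some $t\ge k$. Let $\mathcal B$ be the event that class 1 is a loser of some set $A\ni1$ with $|A|\ge2$. We call such an $A$ a *witness*.

We have $\mathcal B\subseteq\mathcal L$. Outside $\mathcal B$ all runs return class 1, and outside $\mathcal L$ so does $k$-NN.

**Lemma 2** Let $A$ be a witness, $t=\tau_A$, and $w_j=N_j(t)/k$ for $j\in A$. Then
$$\sum_{j\in A}w_j=1,\qquad w_1\le\frac12,\qquad \sum_{j\in A}w_j\big(N_j(t)-N_1(t)\big)\ge0 .$$

*Proof.* The first two claims follow from the definitions. By Cauchy–Schwarz, $\sum_{j\in A}N_j(t)^2/k\ge k/|A|\ge N_1(t)$. ∎

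### 4.2 Proof of Theorem 1(a) and (c)

**Lemma 3** Let the labels be independent, but not necessarily identically distributed. Suppose $\Pr(Y_t=1)\ge\alpha>\beta\ge\Pr(Y_t=j)$ for all $t$ and all $j\ge2$. Then $\Pr(\mathcal L)\le4e^{-k(\alpha-\beta)^2/2}$.

*Proof.* Replacing $\beta$ by $\min(\beta,1-\alpha)$, we may assume $\alpha+\beta\le1$. Put
$$g=\max(\beta,\alpha/16),\quad\lambda=\sqrt{\alpha/g}\in(1,4],\quad h=(\sqrt\alpha-\sqrt g)^2,\quad c=\max\Big(1,\frac{1-\alpha}g\Big),$$
and define
$$W_t=\lambda^{-N_1(t)}\Big(c+\sum_{j\ge2}\big(\lambda^{N_j(t)}-1\big)\Big).$$
A label 1 divides $W_t$ by $\lambda$, and a label $j\ge2$ adds $(\lambda-1)\lambda^{N_j(t)-N_1(t)}$. If the next label has law $\nu$, then
$$\sum_{j\ge2}\nu_j\lambda^{N_j(t)}\le1-\alpha+g\sum_{j\ge2}\big(\lambda^{N_j(t)}-1\big)\le g\lambda^{N_1(t)}W_t .$$
Consequently
$$\mathbb E[W_{t+1}\mid Y_1,\dots,Y_t]\le\big(1-\alpha(1-1/\lambda)+g(\lambda-1)\big)W_t=(1-h)W_t .$$
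On $\mathcal L$ we have $W_t\ge1$ for some $t\ge k$. Ville's inequality gives $\Pr(\mathcal L)\le ce^{-kh}$.

Put $\gamma=2h/(\alpha-\beta)^2$ and $u=4e^{-k(\alpha-\beta)^2/2}$. It suffices to prove $\gamma\ge1$ and $(1-\alpha)/g\le4^\gamma$, for then $\Pr(\mathcal L)\le\min(1,u^\gamma)\le u$. We use the inequality $4^v\ge15(v-1)$ for $v\ge1$, which follows from $e^x\ge ex$.

Suppose $g=\beta$. Then $\gamma=2/(\sqrt\alpha+\sqrt\beta)^2\ge1/(\alpha+\beta)\ge1$, and
$$\frac{1-\alpha}{g}=\frac{\gamma(1+\lambda)^2}2-\lambda^2=3-\frac{(\lambda-3)^2}4+\Big(\gamma-\frac32\Big)\frac{(1+\lambda)^2}2 .$$
This is at most 3 if $\gamma\le3/2$. Otherwise it is at most $3+12.5(\gamma-3/2)\le15(\gamma-1)$. In both cases it is at most $4^\gamma$.

Suppose $g=\alpha/16$. Then $\gamma\ge9/(8\alpha)\ge1/\alpha+1/8$. Hence $4^\gamma\ge4^{1/8}\cdot15(1/\alpha-1)\ge16(1/\alpha-1)=(1-\alpha)/g$. ∎

Part (a) is the case $\alpha=p_1$, $\beta=p_2$.

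For (c), condition on the positions and tie-breakers. List the labels inside the ball in order, continue the list with 1's, and apply Lemma 3. If the ball contains at least $k$ points of class 1, the ballots of all sets containing 1 are unchanged by this modification. The number of such points is binomial with mean $M\ge4k$. By Chernoff's bound it is below $k$ with probability at most $e^{-9M/32}\le e^{-k}$. ∎

### 4.3 Proof of Theorem 2

Put $\lambda=2p_1/(p_1+p_2)\in(1,2]$ and $h=\delta^2/(2(p_1+p_2))\le p_1$. The hypothesis gives $kh\ge1$. For a rival $j$, each new label multiplies $\lambda^{N_j-N_1}$ by an independent factor of mean
$$1-p_1(1-1/\lambda)+p_j(\lambda-1)\le1-\frac\delta2+\frac{p_2\delta}{p_1+p_2}=1-h .$$
Define
$$V_t=\sum_{j\ge2}\Big(N_j(t)+\frac{\lambda p_j}h\Big)\lambda^{N_j(t)-N_1(t)} .$$
After one more label, the conditional mean of the $j$-th term is at most
$$\Big((1-h)\Big(N_j(t)+\frac{\lambda p_j}h\Big)+\lambda p_j\Big)\lambda^{N_j(t)-N_1(t)},$$
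which does not exceed its present value. So $V$ is a supermartingale. Writing $N_j(k)$ as a sum of $k$ indicators and using $1-p_1\le1-h$, we get
$$\mathbb EV_k\le\lambda(1-p_1)\Big(k(1-h)^{k-1}+\frac{(1-h)^k}h\Big)\le4ke^{-kh}.$$

For a witness $A$ and $t=\tau_A$, Lemma 2 and Jensen's inequality give $\sum_{j\in A}w_j\lambda^{N_j(t)-N_1(t)}\ge1$. Class 1 contributes at most $1/2$, so $V_t\ge k/2$. By Ville's inequality, $\Pr(\mathcal B)\le8e^{-kh}\le\epsilon$. ∎

### 4.4 Proof of Theorem 3(a)

Put $x_s=k/H_s=k2^sD_s^2/p_1$ and $y_s=e^{-K(p,\epsilon)/H_s}$. Then
$$\sum_sy_s=\epsilon,\qquad y_s\le\tfrac12,\qquad e^{-x_s}\le y_s^{7000}.$$
For $s\ge3$, let $t_s=2^{s-3}k$, and let $\mathcal B_s$ be the event that some witness has $t_s\le\tau_A<2t_s$. These events cover $\mathcal B$.

**The strongest classes hold at most half the votes.** If $j(s)>2$, let $\mathcal C_s$ be the event that more than $k/2$ of the first $2t_s$ labels are smaller than $j(s)$. If $j(s)=2$, let $\mathcal C_s$ be empty.

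In the first case $p_1\le P_{j(s)-1}<2^{-s}$. So $x_s\le k$, and the number $S$ of such labels is binomial with mean below $k/4$. Markov's inequality for $2^S$ gives
$$\Pr(\mathcal C_s)\le e^{k/4}2^{-k/2}\le e^{-k/12}\le e^{-x_s/12}\le y_s^2 .$$
Hence $\sum_s\Pr(\mathcal C_s)\le\epsilon/2$.

**A submartingale for one scale.** Fix $s\ge3$ and put
$$M_j=\max(\Delta_j,D_s),\qquad\xi_j(t)=N_j(t)-N_1(t)+\Delta_jt,\qquad\theta=\frac{D_s}{24p_1}\le\frac1{24}.$$
Each $\xi_j$ is a martingale and each $N_j$ is nondecreasing. Therefore
$$Z(t)=\sum_{j\ge2}\frac{N_j(t)}k\exp\Big(\theta\xi_j(t)-\frac{\theta t_sM_j}3\Big)$$
is a nonnegative submartingale.

On $\mathcal B_s\setminus\mathcal C_s$, take a witness $A$ with $t=\tau_A\in[t_s,2t_s)$, and use the weights of Lemma 2. The classes $j<j(s)$ have total weight at most $1/2$. (When $j(s)=2$, this is the bound $w_1\le1/2$.) Thus $\sum_{j\in A} w_j\Delta_j\ge D_s/2$. Since $M_j\le\Delta_j+D_s$, we obtain $\sum_{j\in A} w_jM_j\le3\sum_{j\in A} w_j\Delta_j$. Lemma 2 now yields
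$$\sum_{j\in A}w_j\big(\xi_j(t)-t_sM_j/3\big)\ge0 .$$
Apply Jensen's inequality to $x\mapsto e^{\theta x}$. As $\xi_1=0$, class 1 contributes at most $1/2$, so $Z(t)\ge1/2$. By Doob's inequality,
$$\Pr(\mathcal B_s\setminus\mathcal C_s)\le2\,\mathbb EZ(2t_s).$$

An increment $\zeta$ of $\xi_j$ is centered, is at most 2, and has variance at most $2p_1$. Since $e^x\le1+x+x^2$ for $x\le1$, we have $\mathbb Ee^{\theta\zeta}\le e^{2p_1\theta^2}$. Writing $N_j(T)$ as a sum of indicators gives
$$\mathbb E\big[N_j(T)e^{\theta\xi_j(T)}\big]\le Tp_je^{2\theta}e^{2p_1\theta^2T}.$$
For $T=2t_s$ we have $T/k=2^{s-2}$ and $2p_1\theta^2T=\theta t_sD_s/6\le\theta t_sM_j/6$. Also $e^{2\theta}\le2$. Therefore
$$\Pr(\mathcal B_s\setminus\mathcal C_s)\le2^s\sum_{j\ge2}p_j\exp\Big(-\frac{k2^sD_sM_j}{1152\,p_1}\Big).\tag{3}$$

**Summing over scales.** Assign rival $j$ to the least $r\in\{0,\dots,s\}$ with $j\ge j(r)$, or to $r=s$ if there is none. In either case $M_j\ge D_r$. The rivals assigned to $r$ have total probability at most $2^{1-r}$. This is clear for $r=0$. For $r\ge1$, each of them has $2\le j<j(r-1)$, and so $P_j<2^{1-r}$.

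Writing $u=s-r$, we get from (3)
$$\Pr(\mathcal B_s\setminus\mathcal C_s)\le\sum_{r=0}^s2^{1+u}\exp\Big(-\frac{2^{u/2}\sqrt{x_rx_s}}{1152}\Big).$$
Since $7000/1152>6$ and $2^{u/2}\ge1+u/3$, each term is at most
$$2^{1+u}\max(y_r,y_s)^{6+2u}\le2^{-4-u}(y_r+y_s).$$
The sum over all pairs $r\le s$ is at most $2\epsilon\sum_{u\ge0}2^{-4-u}=\epsilon/4$. Thus $\Pr(\mathcal B)\le\epsilon/2+\epsilon/4<\epsilon$. ∎

### 4.5 Proof of Theorem 3(b)

Again put $x_s=k/H_s$. By (2), it suffices to show $\sum_se^{-1000x_s}\le\epsilon$. Call a scale *close* if $D_s\le p_1/2$.

**Scales that are not close.** Suppose class 1 is absent from the first $k$ labels. Removing classes without votes does not change the ballot. Class 1 can win only if some class with a vote is removed, and when this first happens an orderly schedule cannot keep class 1. Hence $\epsilon\ge(1-p_1)^k\ge e^{-3kp_1}$, using $p_1\le0.9$. This gives
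$$kp_1\ge\tfrac13\log(1/\epsilon)>1.\tag{4}$$
If $s$ is not close, then $x_s\ge2^skp_1/4$. These scales contribute at most $\sum_s\epsilon^{83\cdot2^s}\le\epsilon/2$.

**Some strong rival is removed early.** Let $\sigma_j=\tau_{A_r}$ if $j\in A_r\setminus A_{r+1}$, and let $\sigma_j=\infty$ if $j$ wins. Thus $\Pr(\sigma_1<\infty)\le\epsilon$.

Fix a close scale $s$ and put $T_s=48\cdot2^sk$. Each of the classes $2,\dots,j(s)$ has probability at least $p_1/2$. Their total probability $Q$ therefore satisfies $Q\ge P_{j(s)}/3\ge2^{-s}/3$.

Let $E_j$ be the event that class 1 wins, $\sigma_j>T_s$, and $N_j(T_s)\ge T_sp_j/2$. If $E_j$ occurs for some rival $j$, then $\{i:\sigma_i>T_s\}$ is a set $A_r$ of size at least two with $\tau_{A_r}>T_s$. This set owns fewer than $k$ of the first $T_s$ labels. So we always have
$$\sum_{j=2}^{j(s)}\frac{T_sp_j}2\mathbf 1_{E_j}\le k .$$
Taking expectations, some $j\in\{2,\dots,j(s)\}$ has $\Pr(E_j)\le2k/(T_sQ)\le1/8$. Fix this $j$. By Chebyshev's inequality and (4),
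$$\Pr\big(N_j(T_s)<T_sp_j/2\big)\le\frac4{T_sp_j}\le\frac16.$$
Therefore
$$\Pr(\sigma_j\le T_s)\ge1-\tfrac18-\tfrac16-\epsilon\ge\tfrac12.\tag{5}$$

**Exchanging that rival with class 1.** Exchanging the names 1 and $j$ multiplies the probability of a string of $t$ labels by $\Lambda_t=(p_j/p_1)^{N_1(t)-N_j(t)}$. By fairness,
$$\Pr(\sigma_1=t)=\mathbb E\big[\Lambda_t\mathbf 1\{\sigma_j=t\}\big].$$
The process $1/\Lambda_t$ is a product of independent factors of mean
$$1+\frac{\Delta_j^2(p_1+p_j)}{p_1p_j}\le1+\frac{3D_s^2}{p_1}.$$
By Ville's inequality, the event $G$ that $\Lambda_t\ge\frac14e^{-3tD_s^2/p_1}$ for all $t$ has probability at least $3/4$. With $z_s=144x_s=3T_sD_s^2/p_1$, we obtain
$$\Pr(\sigma_1=t)\ge\tfrac14e^{-z_st/T_s}\Pr(\sigma_j=t,\ G).\tag{6}$$

By (5), $\Pr(\sigma_j\le T_s,\ G)\ge1/4$. By (6), $\Pr(\sigma_j\le T_s/z_s,\ G)\le4e\epsilon<1/8$. So $z_s>1$, and the interval $U_s=(T_s/z_s,\,T_s]$ satisfies $\Pr(\sigma_j\in U_s,\ G)\ge1/8$. Using (6) again,
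$$e^{-z_s}\le32\Pr(\sigma_1\in U_s).\tag{7}$$

**The intervals overlap little.** Fix a finite $t\ge1$. The close scales with $t\in U_s$ satisfy $z_s>T_s/t\ge1$, and the numbers $T_s/t$ are distinct terms of a doubling sequence. Hence
$$\sum_{s\text{ close}}e^{-z_s}\mathbf 1\{t\in U_s\}\le\sum_{i\ge0}e^{-2^i}<1 .$$
Multiplying (7) by $e^{-z_s}$ and summing gives $\sum_{s\text{ close}}e^{-2z_s}\le32\epsilon$. Also $e^{-z_s}\le32\epsilon<1/3$ by (7). Thus
$$\sum_{s\text{ close}}e^{-1000x_s}\le\sum_{s\text{ close}}e^{-6z_s}\le\frac{32\epsilon}{81}<\frac\epsilon2 .\qquad∎$$

### 4.6 Proof of Theorem 4 and Theorem 1(b)

**The exponent of IOC.** If $1\in A$ and $|A|=a\ge2$, the vote of class 1 in the ballot of $A$ is binomial, with $k$ trials and success probability at least $p_1/P_a>1/a$. Chernoff's bound and a union bound give $\Pr(\mathcal B)\le2^me^{-kI}$.

Conversely, let $a$ attain the minimum defining $I$. Let $F$ be the event that 1 is a loser of $[a]$. By Cramér's theorem, $\Pr(F)=e^{-kI+o(k)}$. Let $E$ be the event that $b$ is a loser of $[b]$ for every $b$ with $a<b\le m$. Since $p_b/P_b<1/b$, we have $\Pr(E)\to1$.

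The event $F$ depends only on the subsequence of labels in $[a]$. The event $E$ depends only on the sequence obtained by merging the classes of $[a]$ into one symbol. These two sequences are independent. On $E\cap F$, some run removes $m,m-1,\dots,a+1$ and then 1. This proves the first claim.

**The inequality $I>J$.** Fix $a$ with $2\le a\le m$, and put $h=(\sqrt{p_1}-\sqrt{p_2})^2$ and $\lambda=\sqrt{p_1/p_2}$. Define three distributions on $[a]$:
$$\pi=\frac{(p_1,\dots,p_a)}{P_a},\qquad\pi'=\frac{(p_1/\lambda,\ \lambda p_2,\ p_3,\dots,p_a)}{P_a-h},$$
$$\nu_1=\frac1a,\qquad\nu_j=\Big(1-\frac1a\Big)\frac{p_j}{P_a-p_1}\quad(j\ge2).$$
Then $\nu_2\ge\nu_1$, and
$$\mathrm{kl}\Big(\frac1a,\frac{p_1}{P_a}\Big)=\mathrm{KL}(\nu\|\pi)=\mathrm{KL}(\nu\|\pi')+(\nu_2-\nu_1)\log\lambda-\log\Big(1-\frac h{P_a}\Big).$$
The first two terms on the right are nonnegative. If $a<m$, then $-\log(1-h/P_a)>J$. If $a=m\ge3$, then $-\log(1-h/P_a)=J$, and the first term is positive because $\nu_2/\nu_3\ne\pi'_2/\pi'_3$. So $I>J$.

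**Disagreement.** Under every schedule, the probability of disagreement lies between
$$\Pr\big(N_2(k)>N_1(k)\big)-\Pr(\mathcal B)\quad\text{and}\quad\sum_{j\ge2}\Pr\big(N_j(k)\ge N_1(k)\big)+\Pr(\mathcal B).$$
The moment generating function of an increment of $N_j-N_1$ has minimum $1-(\sqrt{p_1}-\sqrt{p_j})^2$. By Cramér's theorem and $I>J$, both bounds are $e^{-kJ+o(k)}$. ∎

**Theorem 1(b).** Fix $m\ge3$, $0<c<2$ and $B>0$. Take $p_1=(1+\delta)/2-\gamma$ and $p_2=(1-\delta)/2-\gamma$, and divide the remaining mass $2\gamma$ equally among the other classes. As $\gamma\to0$,
$$J\to-\tfrac12\log(1-\delta^2)=\delta^2/2+O(\delta^4).$$
Choose $\delta$ and then $\gamma>0$ so small that $J<\delta^2/c$. Put $\epsilon=Be^{-k\delta^2/c}$, so that $k=c\delta^{-2}\log(B/\epsilon)$. For large $k$, the disagreement probability $e^{-kJ+o(k)}$ exceeds $\epsilon$. ∎

### 4.7 Proof of Theorem 5

Draw a uniform permutation $\rho$ of $[m]$, and give label $i$ probability $p_{\rho(i)}$. Call $i$ *good* if $\rho(i)\le a$. Both rules commute with renaming, so it suffices to compare their probabilities of returning a good class.

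The *history* after round $r$ consists of the labels up to $t=\tau_{A_r}$, the sets $A_1,\dots,A_{r+1}$, and the output of $k$-NN. By fairness, the conditional probability of $\rho$ given this history is proportional to $\prod_ip_{\rho(i)}^{N_i(t)}$.

Suppose $N_i(t)\ge N_j(t)$. Exchanging $\rho(i)$ and $\rho(j)$ maps the permutations for which $j$ is good and $i$ is not bijectively to those for which $i$ is good and $j$ is not. It does not decrease the product. So, given the history, $i$ is at least as likely to be good as $j$.

Let $\ell_r$ be the smallest class in $A_{r+1}$ that has the most votes in round $r$. After the run ends, let $\ell_r$ be its output. If round $r+1$ takes place, $\ell_r$ takes part in it and has no more votes than $\ell_{r+1}$. Conditioning on the history after that round gives $\Pr(\ell_{r+1}\text{ good})\ge\Pr(\ell_r\text{ good})$. The class $\ell_1$ and the output of $k$-NN have equal counts at $t=k$, so they are equally likely to be good. Since $\ell_{m-1}$ is the output of IOC, the first claim follows.

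With $p_{m+1}=0$, the accuracy of a rule at $q$ is $\sum_a(p_a-p_{a+1})\Pr(\text{output}\in[a])$. Almost every $q$ is regular, so the second claim follows by dominated convergence. ∎

## 5. EXAMPLES

In this section we compare the bounds on two families, with $\epsilon=1/100$ and $m\to\infty$. Ties in $k$-NN are broken uniformly.

**Equal rivals** Let $p=(4,1,\dots,1)/(m+3)$. By Theorem 2, IOC succeeds with $k=8(m+3)$. Now take $k=\lceil Cm\rceil$ for any constant $C>0$. The count $N_1(k)$ has bounded mean. The largest rival count is the maximum load of $\Theta(m)$ balls in $m-1$ bins, which tends to infinity in probability. So $k$-NN fails with probability tending to 1, and Theorem 2 is false for $k$-NN with any constants.

**Graded rivals** Let $p_j$ be proportional to $1-\frac12\sqrt{(j-1)/m}$. Then $p_j\asymp1/m$, $\delta\asymp m^{-3/2}$, and $j(s)-1\asymp\max(1,2^{-s}m)$. Thus $H_s\asymp m$ for $2^s\le m$, and $H_s\asymp2^{-s}m^2$ afterwards. Equation (2) gives $K\asymp m\log\log m$.

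For $k$-NN, exchanging $p_1$ and $p_2$ changes the law of the first $k$ labels by relative entropy $k\delta\log(p_1/p_2)\le k\delta^2/p_2$. By symmetry, success with probability $0.99$ forces the two laws to be at total variation distance at least $0.98$. Pinsker's inequality then gives $k\ge p_2/\delta^2\asymp m^2$.

Table 1: Neighborhood sizes for graded rivals.

| Statement | Order of $k$ |
|---|---|
| Sufficient for agreement, by [14] | $m^3\log m$ |
| Sufficient for agreement, by Theorem 1 | $m^3$ |
| Necessary for $k$-NN | $m^2$ |
| Sufficient for IOC, by Theorem 2 | $m^2$ |
| Necessary and sufficient for fair, orderly IOC, by Theorem 3 | $m\log\log m$ |

## 6. RELATED WORK

The closest result is Theorem 3 of Liu, Yang and Moore [14]. Much more is known about a single plurality vote, which is $k$-NN in our limit. Hoeffding's inequality bounds its error by $(m-1)e^{-k\delta^2/2}$. Bhattacharyya and Dey [5] showed that $\Theta(\delta^{-2}\log(1/\epsilon))$ samples are the worst-case requirement for any $m$. So for one vote, both the constant 2 and independence of $m$ have precedents. Theorem 1 obtains them together, for all rounds of all runs, and shows that the constant is needed even for agreement.

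Jain *et al.* [10] bound the error of one vote by $(m-1)e^{-kJ}$, and show that no consistent rule using $k$ labels has a better exponent. Arnal, Cabannes and Perchet [1] study elimination methods for finding a mode, with confidence tests and a different cost measure. Theorem 1 of their arXiv version states the bound for one vote without the factor $m-1$. We do not use that statement, and it cannot hold for all $m$: for the equal rivals of Section 5 with $k=m+3$, it would bound by $1/e$ an error that tends to 1.

Several of our ideas have counterparts in best-arm identification. Median elimination [9] avoids a union bound by applying Markov's inequality to the number of lucky rivals, and Lemma 2 is used in that spirit. The quantities $H_s$ are analogues of the complexity terms for successive rejects [3] and sequential halving [11]. Exact exponents are known for successive rejects; see [12]. Grouping rivals by scale, and the iterated logarithms that result, are familiar from work on gap entropy [2, 6]. These results concern independently sampled arms. They do not cover IOC, where the labels determine both the reach of each ballot and the set of losers, and where the losers may be removed in an arbitrary order.

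The exchange of two classes in Section 4.5 is a standard change of measure, as in [3]. The posterior comparison in Section 4.7 goes back to Bahadur and Goodman [4]. Sequential elimination for selecting a multinomial mode was studied by Levin and Robbins [13].

## 7. REFERENCES

[1] C. Arnal, V. Cabannes, and V. Perchet. Mode estimation with partial feedback. arXiv:2402.13079, 2024.

[2] P. M. Aronow, N. Kallus, and P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

[3] J.-Y. Audibert, S. Bubeck, and R. Munos. Best arm identification in multi-armed bandits. In *Proceedings of COLT*, 2010.

[4] R. R. Bahadur and L. A. Goodman. Impartial decision rules and sufficient statistics. *Annals of Mathematical Statistics*, 23:553–562, 1952.

[5] A. Bhattacharyya and P. Dey. Sample complexity for winner prediction in elections. arXiv:1502.04354, 2015.

[6] L. Chen, J. Li, and M. Qiao. Towards instance optimal bounds for best arm identification. In *Proceedings of COLT*, 2017.

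[7] T. M. Cover and P. E. Hart. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13:21–27, 1967.

[8] L. Devroye. On the inequality of Cover and Hart in nearest neighbor discrimination. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 3:75–78, 1981.

[9] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105, 2006.

[10] S. A. Jain, S. Goenka, D. Bapna, N. Karamchandani, and J. Nair. Sequential community mode estimation. arXiv:2111.08535, 2021.

[11] Z. Karnin, T. Koren, and O. Somekh. Almost optimal exploration in multi-armed bandits. In *Proceedings of ICML*, 2013.

[12] J. Komiyama, K. Jang, and J. Honda. Rate-optimal design for anytime best arm identification. arXiv:2510.23199, 2025.

[13] B. Levin and H. Robbins. Selecting the highest probability in binomial or multinomial trials. *Proceedings of the National Academy of Sciences*, 78(8):4663–4666, 1981.

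[14] T. Liu, K. Yang, and A. W. Moore. The IOC algorithm: Efficient many-class non-parametric classification for high-dimensional data. In *Proceedings of KDD*, pages 629–634, 2004.
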